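# Identifiability of a short-range nonlinear drift and consistency of the Bayesian estimator under discrete and partial observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a stationary diffusion in $\mathbb R^n$ with additive, possibly degenerate, noise. Only a linear function of the state, for instance one coordinate, is recorded at a fixed time step. The drift is a known stable linear map plus an unknown continuous term, which acts in the directions of the noise and decays at an integrable rate at infinity. We prove that the law of $12n+2$ consecutive observations determines this term, provided that the sampled linear model satisfies the classical minimality condition. Neither reversibility nor smallness of the time step or of the nonlinearity is needed. For second-order Langevin equations with a non-resonant time step, the positions alone determine such a force, including its dependence on the hidden velocity. In that case a compactly supported $C^1$ force depending only on the position may be added, and with one degree of freedom the linear part is identified too. For a known linear part, we deduce strong consistency of the Bayesian estimator on compact parameter sets, and the rate $N^{-1/2}$ in probability for regular finite-dimensional families of short-range terms.

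## 1 Introduction

Let $X$ be the stationary solution in $\mathbb R^n$ of

$$dX_t=\big(AX_t+Bg(X_t)\big)dt+B\,dW_t, \tag{1.1}$$

where $g=g_\theta$ is unknown and $B$ may have rank less than $n$. The data are $Y_0^N=(Y_0,\dots,Y_N)$, with $Y_j=HX_{j\Delta}$ for a matrix $H$ and a fixed $\Delta>0$. Given a prior $\pi$, the Bayesian estimator of $f(\theta)$ is

$$E_N[f]:=\frac{\int f(\theta)\,\ell_\theta(Y_0^N)\,\pi(d\theta)}{\int \ell_\theta(Y_0^N)\,\pi(d\theta)}, \tag{1.2}$$

where $\ell_\theta$ is the likelihood.

For scalar Markov data, Kohatsu-Higa, Vayatis and Yasuda [13, 14] study how the unknown likelihood in (1.2) can be replaced by a simulated one. Their analysis rests on an identifiability hypothesis, Assumption 2.3 (4) of [13], which bounds the $L^1$ distance between transition densities from below by a multiple of $|\theta-\theta_0|$. They note that it can be checked for scalar equations. Simulation cannot repair a failure of this hypothesis. Yet it is least understood where simulation is most needed, namely when some coordinates are hidden and the noise is degenerate. The standard example is a particle whose position is recorded and whose velocity is not.

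Even for a fully observed linear system, different drifts may give the same sampled law. This is the aliasing problem of Phillips [19] and Hansen and Sargent [9]. Hansen and Scheinkman [10] remove it by assuming reversibility. The nonparametric results at a fixed time step of Gobet, Hoffmann and Reiß [6], Gugushvili and Spreij [8] and Nickl [17] also concern reversible, elliptic and fully observed processes. Koskela, Spanò and Jenkins [15] go beyond reversibility, but do not prove that the sampled law determines the coefficients. The identifiability results of Guan et al. [7] and of Schwank and Drton [22] use distributions of the complete state.

For partially observed hypoelliptic diffusions, Pokern, Stuart and Wiberg [20] and Ditlevsen and Samson [2] estimate finitely many parameters through small-step approximations. Ditlevsen and Sørensen [3] construct parametric estimating functions for integrated diffusions. Hu and Shum [11] identify Markov models with hidden states nonparametrically, but they assume that certain conditional operators are injective. To our knowledge, the published literature has no criterion on the coefficients which identifies a nonparametric drift in (1.1) from partial observations at a fixed step.

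We prove such a criterion. If $g$ is continuous and decays at an integrable rate, and the known stable linear part satisfies two rank conditions, then

$$\text{the law of }(Y_0,\dots,Y_{12n+1})\text{ determines }g.$$

On any given bounded set $g$ is arbitrary, so the drift may have several equilibria or limit cycles. In particular, a single scalar time series can determine $n$ unknown functions of $n$ variables. We also prove the analogue of the hypothesis of [13] for blocks of observations.

The proof reweights the law of the data by the exponential of a large multiple of a linear statistic. The statistic is chosen so that the hidden state leaves every bounded set just after one sampling time and returns just before a later one. During this excursion the nonlinearity is switched off. The observations made there are then Gaussian measurements of the two hidden endpoints, and can be deconvolved. Two excursions separated by one time step reveal the transition kernel of the complete state.

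The link between Gaussian observations and splines used here goes back to Kimeldorf and Wahba [12]. Recovering a coefficient from a limit in a large parameter is a familiar idea in inverse problems; see Sylvester and Uhlmann [24] and Enss and Weder [5]. The passage from identifiability to consistency follows the testing method of Schwartz [23].

Section 2 gives the setting and the theorems. Section 3 derives the main theorem from Proposition 3.1, which is proved in Section 4. Section 5 treats second-order equations, and Section 6 the Bayesian estimator. Standard ergodic estimates are collected in the Appendix.

## 2 Settings and Main Theorems

### 2.1 Settings

**(i). (Linear part)** We fix $\Delta>0$ and matrices $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $H\in\mathbb R^{r\times n}$. Set
$$F:=e^{\Delta A},\qquad \Sigma_t:=\int_0^te^{sA}BB^\top e^{sA^\top}ds,\qquad \Sigma:=\Sigma_\infty .$$

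**(ii). (Model process)** For bounded continuous $g:\mathbb R^n\to\mathbb R^m$, equation (1.1) has a unique weak solution, by Girsanov's theorem. Its transition kernel at time $\Delta$ is $P_g$. Under Assumption 2.1 below, it has a unique invariant probability $\mu_g$, which is equivalent to Lebesgue measure and has Gaussian tails (Lemma 7.1). We write $\mathbb P_g$ and $\mathbb E_g$ for the stationary law and its expectation.

**(iii). (Observation process)** We observe $Y_j:=HX_{j\Delta}$. In general this is not a Markov chain.

**(iv). (Short-range class)** $\mathcal S$ is the set of continuous $g:\mathbb R^n\to\mathbb R^m$ such that $|g(x)|\le\omega(|x|)$ for some bounded, nonincreasing, integrable function $\omega$ on $[0,\infty)$. The function $\omega$ may depend on $g$.

The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Main Theorems

**Assumption 2.1**

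**(1). (Stability)** *The eigenvalues of $A$ have negative real parts, and $B$ has rank $m$.*

**(2). (Minimality)** *Both of the following matrices have rank $n$:*
$$\big(H^\top,\,F^\top H^\top,\dots,(F^\top)^{n-1}H^\top\big),\qquad \big(\Sigma H^\top,\,F\Sigma H^\top,\dots,F^{n-1}\Sigma H^\top\big).$$

**Remark 2.2** **(i).** Condition (2) says that the sampled model with $g=0$ is a minimal realization of its output covariances; see [16]. The range of $\Sigma$ is the smallest $A$-invariant subspace containing the range of $B$. Hence (2) forces $\Sigma>0$, and then $\Sigma_t>0$ for all $t>0$.

**(ii).** Call $\Delta$ *non-resonant* if no two eigenvalues of $A$ differ by a nonzero element of $(2\pi i/\Delta)\mathbb Z$. In that case $A$ is a polynomial in $F$, so (2) can be checked with $A$ in place of $F$. The resonant steps form a discrete set, which is empty when the spectrum is real.

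**(iii).** Let $B=I$, let $A$ be symmetric negative definite with simple spectrum, and let $H$ be a row vector orthogonal to no eigenvector. Then Assumption 2.1 holds for every $\Delta$, although the data are scalar.

**Theorem 2.3** *Suppose that Assumption 2.1 holds, and let $g,g'\in\mathcal S$. If $(Y_0,\dots,Y_{12n+1})$ has the same law under $\mathbb P_g$ and $\mathbb P_{g'}$, then $g=g'$.*

Next we consider a particle in $\mathbb R^d$:

$$dQ_t=V_t\,dt,\qquad dV_t=\big(-KQ_t-\Gamma V_t+f_0(Q_t)+f_1(Q_t,V_t)\big)dt+\sigma\,dW_t,\qquad Y_j=Q_{j\Delta}. \tag{2.1}$$

For invertible $\sigma$, this is (1.1) with $n=2d$, $g=\sigma^{-1}(f_0+f_1)$ and
$$A=\begin{pmatrix}0&I\\-K&-\Gamma\end{pmatrix},\qquad B=\begin{pmatrix}0\\ \sigma\end{pmatrix},\qquad H=(I,\ 0).$$
The force $f_0$ does not decay in the velocity, so it is not covered by Theorem 2.3.

**Theorem 2.4** *Consider the stationary models (2.1) with $A$ stable, $\sigma$ invertible, $f_0\in C_c^1(\mathbb R^d;\mathbb R^d)$ and $f_1\in\mathcal S$. Suppose that $\Delta$ is non-resonant for the true model.*

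**(i).** *If $K,\Gamma,\sigma$ are known, the law of $(Y_0,\dots,Y_{12d})$ determines $f_0$ and $f_1$.*

**(ii).** *If $d=1$, the law of $(Y_0,\dots,Y_{12})$ determines $K,\Gamma,\sigma^2,f_0$ and $f_1$ among all these models.*

In the last theorem the linear part is known, and we write $\mathbb P_\theta:=\mathbb P_{g_\theta}$. The likelihood $\ell_\theta$ is a jointly measurable version of the density of $Y_0^N$ with respect to its law for $g=0$.

**Theorem 2.5** *Suppose that Assumption 2.1 holds. Let $\Theta$ be a compact metric space, and let $\theta\mapsto g_\theta\in\mathcal S$ be injective and continuous for the supremum norm. Let $\theta_0$ belong to the support of $\pi$.*

**(i).** *For every continuous $f$, we have $E_N[f]\to f(\theta_0)$, $\mathbb P_{\theta_0}$-a.s. The same holds in the setting of Theorem 2.4 (i), with $\mathcal S$ replaced by the class allowed there.*

**(ii).** *Suppose also that $\Theta\subset\mathbb R^l$, that $\theta_0$ is an interior point, and that $\pi$ has a positive continuous density. Suppose that $\theta\mapsto g_\theta\in\mathcal S$ is differentiable at $\theta_0$ for the supremum norm, with linearly independent partial derivatives in $\mathcal S$. Then the law $\mathcal L_\theta$ of $(Y_0,\dots,Y_{12n+1})$ satisfies*
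$$\|\mathcal L_\theta-\mathcal L_{\theta_0}\|_{TV}\ge c\,|\theta-\theta_0|,\qquad\theta\in\Theta. \tag{2.2}$$
*Moreover, $\sqrt N\,(E_N[f]-f(\theta_0))$ is bounded in $\mathbb P_{\theta_0}$-probability for every Lipschitz $f$.*

**Remark 2.6** **(i).** Minimality cannot simply be omitted. If $n=2$, $A=-I$, $B=I$ and $H=(1,0)$, no term of the form $g=(0,g_2)$ affects the data.

**(ii).** Decay cannot be replaced by boundedness. If $B=I$ and $Hx_*=0$, the constant $g=-Ax_*$ only translates $X$ by $x_*$.

**(iii).** Theorem 2.4 (ii) fails at resonance. Take $f_0=f_1=0$ and $K=\Gamma^2/4+(\pi k/\Delta)^2$ with $k\ge1$ an integer. The covariance at lag $j$ is $\frac{\sigma^2}{2K\Gamma}(-1)^{jk}e^{-\Gamma j\Delta/2}$. It is unchanged when $k$ is replaced by $k+2$ and $\sigma^2/K$ is kept fixed.

**(iv).** Theorems 2.3 and 2.4 remain true if independent measurement errors with a known law are added to the data. Indeed, the characteristic function of a block of the $Y_j$ is entire, so it is enough to recover it near the origin.

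**(v).** State-dependent noise and nonlinear terms that grow at infinity are not covered. The proofs use rare events, and we claim no nonparametric rate.

## 3 Proof of Theorem 2.3

By rescaling time we take $\Delta=1$. Let $Z$ solve the linear equation $dZ=AZ\,dt+B\,dW$. Write $G_t$ for its Gaussian transition kernel, and $\mathbb E^0_\nu$ for the expectation when $Z_0$ has law $\nu$. Set
$$\mathcal E_s^t(a):=\exp\Big(\int_s^ta_u\cdot dW_u-\frac12\int_s^ta_u\cdot a_u\,du\Big),\qquad T:=6n .$$
The next proposition contains the three facts that we need.

**Proposition 3.1** *Suppose that Assumption 2.1 holds, and fix $u\in\mathbb R^r$ with $H^\top u\ne0$.*

**(i). (Excursion)** *There exist $\xi_0,\dots,\xi_T\in\mathbb R^r$ and a bounded piecewise continuous $\beta:[0,T]\to\mathbb R^m$ such that, with $h_t:=\int_0^te^{(t-s)A}B\beta_s\,ds$,*

$$\sum_{j=0}^T\xi_j\cdot HZ_j=\int_0^T\beta_t\cdot dW_t\quad\text{for every value of }Z_0, \tag{3.1}$$

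$$h_T=0,\qquad h_t\ne0\quad(0<t<T), \tag{3.2}$$

$$\beta_t=-B^\top e^{-tA^\top}H^\top u,\qquad \beta_{T-t}=B^\top e^{tA^\top}H^\top u\qquad(0<t<1). \tag{3.3}$$

*If $H$ has rank at least two, one can also arrange that $Hh_t\neq0$ on $[2n,4n]$.*

**(ii). (Deconvolution)** *Let $S\ge2n-1$ be an integer and let $\zeta,\zeta'\in\mathbb R^n$. There is a bounded complex function $\Psi$ such that, for all $x$,*
$$\mathbb E^0_x\big[\Psi(HZ_0,\dots,HZ_S)\,\big|\,Z_S\big]=e^{i\zeta\cdot x+i\zeta'\cdot Z_S}.$$

**(iii). (Switching off)** *The limits $e_0:=\lim_{t\downarrow0}\beta_t/|\beta_t|$ and $e_1:=\lim_{t\uparrow T}\beta_t/|\beta_t|$ exist. For $g\in\mathcal S$, define the bounded continuous functions*
$$\varphi(x):=\int_0^\infty e_0\cdot g(x+sBe_0)\,ds,\qquad\psi(x):=\int_0^\infty e_1\cdot g(x-sBe_1)\,ds .$$
*Let $k\in\{0,1\}$ and $L:=2T+k$. Let $\bar\beta,\bar h$ consist of one copy of $\beta,h$ on $[0,T]$ and one on $[T+k,L]$, and vanish in between. Put $M:=\sum_{j=0}^T\xi_j\cdot(Y_j+Y_{T+k+j})$ and, for bounded measurable $\Psi$,*

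$$\mathbb M_R(\Psi):=\mathbb E_g\Big[e^{RM-\frac{R^2}2\int_0^L|\bar\beta|^2}\ \Psi\big((Y_j-RH\bar h_j)_{j\le L}\big)\Big]. \tag{3.4}$$

*Then*

$$\lim_{R\to\infty}\mathbb M_R(\Psi)=\mathbb E^0_{\mu_g}\Big[\Psi\big((HZ_j)_{j\le L}\big)\,e^{\varphi(Z_0)+\psi(Z_T)+\varphi(Z_{T+k})+\psi(Z_L)}\,\mathcal E_T^{T+k}(g(Z))\Big]. \tag{3.5}$$

*Proof of Theorem 2.3.* The objects in (i) and (ii) do not depend on $g$. Since $L\le12n+1$, the quantity (3.4) is determined by the law of $(Y_0,\dots,Y_{12n+1})$. So is its limit (3.5).

Take for $\Psi$ a product of two functions given by (ii), one on the block $[0,T]$ and one on $[T+k,L]$. By the Markov property and Girsanov's theorem, (3.5) becomes an arbitrary value of the Fourier transform of the finite measure

$$\Lambda_k:=\mu_g(dx_0)\,e^{\varphi(x_0)}\,G_T(x_0,dx_1)\,e^{\psi(x_1)}\,P_g^k(x_1,dx_2)\,e^{\varphi(x_2)}\,G_T(x_2,dx_3)\,e^{\psi(x_3)}. \tag{3.6}$$

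Thus $\Lambda_0$ and $\Lambda_1$ are determined.

In $\Lambda_0$ we have $x_2=x_1$. Divide its density by the two known, positive Gaussian densities. Writing $\mu_g$ also for the invariant density, we obtain almost everywhere the product
$$\mu_g(x_0)e^{\varphi(x_0)}\times e^{(\psi+\varphi)(x_1)}\times e^{\psi(x_3)} .$$
Each factor is therefore determined up to a constant. The constants are fixed by the limits $\psi(x-sBe_1)\to0$ and $\varphi(x+sBe_0)\to0$ as $s\to\infty$. Hence $\psi$, $\varphi$ and $\mu_g$ are determined. Then $\Lambda_1$ gives $P_g(x,\cdot)$ for almost every $x$. We have recovered the law of the complete chain $(X_j)_{j\ge0}$.

Now repeat the argument with $H=I$, for which minimality holds because $\Sigma>0$. Given a unit vector $e\in\mathbb R^m$, choose $u$ with $B^\top u=e$. By (3.3), $e_1=e$. The corresponding function $\psi$ is determined, and so is
$$e\cdot g(x)=\frac d{ds}\psi(x+sBe)\Big|_{s=0}.$$
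Since $e$ and $x$ are arbitrary, $g$ is determined. ■

## 4 Proof of Proposition 3.1

Let $\chi(w):=\det(wI-F)$ and $\chi^*(w):=w^n\chi(1/w)$. The roots of $\chi$ lie in $0<|w|<1$, so $\chi$ and $\chi^*$ are coprime. Write $\chi(w)\chi^*(w)/\chi(0)=\sum_{j=0}^{2n}c_jw^j$. Then $c_0=c_{2n}=1$, and the Cayley–Hamilton theorem gives

$$\sum_jc_jF^j=\sum_jc_jF^{-j}=0. \tag{4.1}$$

### 4.1 Proof of Proposition 3.1 (i)

Set $D(t):=e^{tA}\Sigma H^\top$ for $t\ge0$, and $D(t):=\Sigma e^{-tA^\top}H^\top$ for $t\le0$. To a finite sequence $(\xi_j)_{j\ge0}$ we associate
$$p_t:=\sum_{j>t}e^{(j-t)A^\top}H^\top\xi_j,\qquad\beta_t:=B^\top p_t,\qquad h_t:=\sum_jD(t-j)\xi_j .$$
The function $h$ is continuous. Since $A\Sigma+\Sigma A^\top+BB^\top=0$, it satisfies $\dot h=Ah+B\beta$ away from the integers. Variation of constants gives

$$\sum_j\xi_j\cdot HZ_j=p_{0-}\cdot Z_0+\int_0^\infty\beta_t\cdot dW_t. \tag{4.2}$$

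*Step 1: a compactly supported spline.* Take $\xi_j=c_ju$. Then $h_t=\mathsf S(t)u$, where $\mathsf S(t):=\sum_jc_jD(t-j)$. By (4.1), both $p$ and $h$ vanish outside $[0,2n]$. For $0<t<1$ we have
$$p_t=-e^{-tA^\top}H^\top u,\qquad p_{2n-t}=e^{tA^\top}H^\top u.$$
Solving the equation for $h$ from either end gives

$$\mathsf S(t)u=-\Sigma_te^{-tA^\top}H^\top u\ne0,\qquad \mathsf S(2n-t)u=-e^{-tA}\Sigma_tH^\top u\ne0\qquad(0<t\le1). \tag{4.3}$$

We look for the excursion in the form
$$h_t=\sum_{j=0}^{4n}\mathsf S(t-j)u_j,\qquad u_0=u_{4n}=u,$$
with the corresponding sums for $\xi$ and $\beta$. For any $\mathbf u=(u_1,\dots,u_{4n-1})$ we have $h_0=h_T=0$ and (3.3), and (3.1) follows from (4.2). It remains to avoid interior zeros. If $n=1$, then $\mathsf S(t)u$ has a constant sign on $(0,2)$ by (4.3), and we take all $u_j=u$. Assume from now on that $n\ge2$.

*Step 2: the two ends.* On $(0,j]$ the function $h$ depends only on $u_0,\dots,u_{j-1}$. It has no zero on $(0,1]$. Suppose that it has none on $(0,j]$, where $1\le j<2n$, and take $u_j=\lambda u$. On $[j,j+1]$,
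$$h_t=\tilde h_t+\lambda\,\mathsf S(t-j)u,$$
where $\tilde h$ is continuous, does not depend on $\lambda$, and satisfies $\tilde h_j\ne0$.

By (4.3) and analyticity, the direction of $\mathsf S(s)u$ has a limit as $s\downarrow0$. Choose the sign of $\lambda$ so that the limiting direction of $\lambda\mathsf S(s)u$ is not opposite to $\tilde h_j$. Then $h$ has no zero on an interval $[j,j+\varepsilon]$ that does not depend on $|\lambda|$. For large $|\lambda|$ it has none on $[j+\varepsilon,j+1]$ either.

By induction, we can choose $u_1,\dots,u_{2n-1}$ so that $h\ne0$ on $(0,2n]$. The same argument from the right end gives $u_{4n-1},\dots,u_{2n+1}$ such that $h\ne0$ on $[4n,6n)$. The set $\mathcal U$ of vectors $\mathbf u$ with both properties is thus nonempty. It is open, because $h$ does not depend on $\mathbf u$ in the first and last unit intervals.

*Step 3: the middle.* We claim that, for $t\in[2n,4n]$, the affine map $\mathbf u\mapsto h_t$ is onto $\mathbb R^n$. The matrix $\mathsf S(t-j)$ vanishes unless $0<j<4n$. So if the claim fails, some $\zeta\ne0$ satisfies $\zeta^\top\mathsf S(t-j)=0$ for all $j\in\mathbb Z$.

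The summable sequence $a_j:=\zeta^\top D(t-j)$ then satisfies $\sum_ic_ia_{j+i}=0$. Its Fourier series is continuous, and its product with a nonzero trigonometric polynomial is zero. Hence $a=0$. In particular
$$\zeta^\top e^{(t-\lfloor t\rfloor)A}F^j\Sigma H^\top=0\qquad(j\ge0),$$
which contradicts minimality.

Consequently, over each open unit interval in $[2n,4n]$, the set $\{(t,\mathbf u):h_t=0\}$ is a smooth manifold of codimension $n\ge2$. Its projection on the $\mathbf u$-space has measure zero. Each integer time excludes only a proper affine subspace. Almost every $\mathbf u\in\mathcal U$ therefore satisfies (3.2). If $H$ has rank at least two, the same dimension count applies to $Hh_t$. ■

### 4.2 Proof of Proposition 3.1 (ii)

Let $U:=\sum_{j=0}^S\eta_j\cdot HZ_j$. Given $(Z_0,Z_S)$, this variable is Gaussian, with a constant variance $s^2$ and mean $\zeta\cdot Z_0+\zeta'\cdot Z_S$, where $(\zeta,\zeta')$ is linear in $\eta$. It suffices to show that this linear map is onto, for then $\Psi=e^{iU+s^2/2}$ has the required property.

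Let $Z_0\sim N(0,\Sigma)$. The vector $(Z_0,Z_S)$ is nondegenerate, and the conditional mean is the orthogonal projection on the span of its coordinates. If the map were not onto, some nonzero $a\cdot Z_0+b\cdot Z_S$ would be uncorrelated with $HZ_0,\dots,HZ_S$. That is,
$$HF^j\Sigma a+H\Sigma(F^\top)^{S-j}b=0,\qquad j=0,\dots,S .$$
Regard the two terms as sequences indexed by $\mathbb Z$. They satisfy the linear recurrences with characteristic polynomials $\chi$ and $\chi^*$, respectively. Their sum vanishes at $2n$ consecutive indices, hence everywhere. Since $\chi$ and $\chi^*$ are coprime, both sequences vanish. Minimality gives $a=b=0$, a contradiction. ■

### 4.3 Proof of Proposition 3.1 (iii)

The functions in (3.3) are analytic, and by (4.3) they are not identically zero. So $e_0$ and $e_1$ exist. The vectors $Be_0,Be_1$ are nonzero, and the decay of $g$ makes $\varphi,\psi$ bounded and continuous.

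By Girsanov's theorem, we may compute (3.4) with $Z$ in place of $X$ if we insert the density $\mathcal E_0^L(g(Z))$. By (3.1), $M$ then equals $\int_0^L\bar\beta\cdot dW$. The exponential in (3.4) is thus the Cameron–Martin density of the shift $W\mapsto W+R\int_0^\cdot\bar\beta$, which changes $Z$ into $Z+R\bar h$. For every bounded continuous $g$ we obtain

$$\mathbb M_R(\Psi)=\mathbb E^0_{\mu_g}\Big[\Psi\big((HZ_j)_{j\le L}\big)\,\mathcal E_0^L\big(g(Z+R\bar h)\big)\,e^{I_R}\Big],\qquad I_R:=R\int_0^Lg(Z_t+R\bar h_t)\cdot\bar\beta_t\,dt. \tag{4.4}$$

Now let $g\in\mathcal S$ and $\rho:=1+\sup_{t\le L}|Z_t|$. We split the first excursion into three parts.

*Departure.* Put $\tau(t):=\int_0^t|\beta_s|\,ds$. Then $h_t/\tau(t)\to Be_0$ as $t\downarrow0$. Choose a small $\varepsilon>0$ such that $\beta_t\ne0$ and $|h_t|\ge c\tau(t)$ on $(0,\varepsilon]$. With the substitution $s=R\tau(t)$, the contribution of $[0,\varepsilon]$ to $I_R$ is
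$$\int_0^{R\tau(\varepsilon)}g(Z_t+Rh_t)\cdot\frac{\beta_t}{|\beta_t|}\,ds .$$
For fixed $s$, the integrand tends to $e_0\cdot g(Z_0+sBe_0)$. It is bounded by $\omega((cs-\rho)_+)$, whose integral is at most $C\rho$. So this contribution is bounded by $C\rho$ and tends to $\varphi(Z_0)$.

*Return.* Since $h_T=0$, we have $h_t/\int_t^T|\beta_s|\,ds\to-Be_1$ as $t\uparrow T$. By the same argument, the contribution of $[T-\varepsilon,T]$ is bounded by $C\rho$ and tends to $\psi(Z_T)$.

*Middle.* On $[\varepsilon,T-\varepsilon]$ we have $|h_t|\ge c$. The contribution is therefore bounded by
$$CR\,\omega((cR-\rho)_+)\le C\int_0^R\omega((cs-\rho)_+)\,ds\le C\rho .$$
It tends to zero, because $s\omega(s)\to0$ as $s\to\infty$.

The second excursion is treated identically. Thus $|I_R|\le C\rho$, and $I_R$ converges almost surely to the exponent in (3.5).

Finally, $g(Z_t+R\bar h_t)$ is bounded and tends to $g(Z_t)\mathbf 1_{[T,T+k]}(t)$ for almost every $t$. So the stochastic exponential in (4.4) converges in probability to $\mathcal E_T^{T+k}(g(Z))$, and it is bounded in every $L^p$. Since $\rho$ has Gaussian tails, its product with $e^{I_R}$ is bounded in $L^2$. The product therefore converges in $L^1$, which proves (3.5). ■

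## 5 Second-Order Equations and Theorem 2.4

For (2.1), the matrix $(B,AB)$ is invertible, so $\Sigma>0$. Also $(H^\top,A^\top H^\top)=I$. Since $B^\top H^\top=0$, the Lyapunov equation gives
$$(\Sigma H^\top,\,A\Sigma H^\top)=\Sigma\,(H^\top,\,-A^\top H^\top).$$
By Remark 2.2 (ii), Assumption 2.1 holds for every non-resonant $\Delta$.

In Sections 5.1 and 5.2 we rescale time and velocity so that $\Delta=1$. We write $Z=(Q,V)$ and $g=g^0+g^1$, where $g^i:=\sigma^{-1}f_i$.

### 5.1 The contribution of the position-dependent force

Fix a unit vector $e\in\mathbb R^d$, and apply Proposition 3.1 (i) with $\sigma^\top u=e$. Then $h=(y,\dot y)$, and $\beta$ is continuous because $B^\top H^\top=0$. From (3.3),

$$\beta_t=te+O(t^2),\qquad \dot y_t=\tfrac12t^2\sigma e+O(t^3),\qquad y_t=\tfrac16t^3\sigma e+O(t^4). \tag{5.1}$$

The same expansions hold for the reversed functions $t\mapsto\beta_{T-t}$ and $t\mapsto y_{T-t}$. In particular $e_0=e_1=e$.

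By (3.2) and (5.1), $y$ has finitely many zeros $t_i$ in $(0,T)$, and $\dot y_{t_i}\ne0$. If $d\ge2$, we arrange that none lies in $[2n,4n]$. For a small fixed $\varepsilon>0$, define
$$J_R(q):=R\int_0^\varepsilon g^0(q+Ry_t)\cdot\beta_t\,dt,\qquad J'_R(q):=R\int_{T-\varepsilon}^Tg^0(q+Ry_t)\cdot\beta_t\,dt,$$
$$\gamma_i(q):=\int_{\mathbb R}g^0(q+s\dot y_{t_i})\cdot\beta_{t_i}\,ds,\qquad \kappa(q,v):=\int_0^\infty e\cdot Dg^0\big(q+\tfrac16s^3\sigma e\big)v\ s^2\,ds .$$
The functions $\gamma_i$ are bounded, and they are constant if $d=1$. Also $|\kappa(q,v)|\le C|v|$.

Only one excursion is needed here. So let $\mathbb M_R$ be defined by (3.4) with $L=T$, $(\bar\beta,\bar h)=(\beta,h)$ and $M=\sum_j\xi_j\cdot Y_j$. Formula (4.4) remains valid. We denote the arguments of $\Psi$ by $q_0,\dots,q_T$, and form $\varphi,\psi$ from $g^1$.

**Lemma 5.1** *For bounded measurable $\Psi$,*

$$\lim_{R\to\infty}\mathbb M_R\big(e^{-J_R(q_0)-J_R'(q_T)}\Psi\big)=\mathbb E^0_{\mu_g}\Big[\Psi(Q_0,\dots,Q_T)\,e^{(\varphi+\kappa)(Z_0)+\sum_i\gamma_i(Q_{t_i})+(\psi-\kappa)(Z_T)}\Big]. \tag{5.2}$$

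*Proof.* In (4.4), the stochastic exponential tends to $1$ in probability and is bounded in every $L^p$. The part of $I_R$ due to $g^1$ was treated in Section 4.3. The integrand of the part due to $g^0$ vanishes unless $R|y_t|\le C\rho$.

On $[\varepsilon,T-\varepsilon]$ this condition defines a set of length at most $C\rho/R$, since the zeros of $y$ are simple. The contribution of this interval is thus bounded by $C\rho$. The substitutions $t=t_i+s/R$ show that it tends to $\sum_i\gamma_i(Q_{t_i})$.

The contribution of $[0,\varepsilon]$ is $J_R(Q_0)+U_R$, where
$$U_R:=R\int_0^\varepsilon\big[g^0(Q_t+Ry_t)-g^0(Q_0+Ry_t)\big]\cdot\beta_t\,dt .$$
By (5.1), only times $t\le C(\rho/R)^{1/3}$ contribute. We have $Q_t-Q_0=tV_0+o(t)$. The substitution $t=R^{-1/3}s$ therefore gives $U_R\to\kappa(Z_0)$.

We claim that $|U_R|\le C\rho^{5/3}$. If $R\le\rho^3$, the boundedness of $g^0$ gives
$$|U_R|\le CR(\rho/R)^{2/3}\le C\rho^{5/3}.$$
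If $R\ge\rho^3$, then $|Q_t-Q_0|\le\rho t\le C\rho^{1/3}$ at the contributing times. So the integrand vanishes unless $|Q_0+Ry_t|\le C\rho^{1/3}$. Since $\sigma e\cdot\dot y_t\ge ct^2$ on $[0,\varepsilon]$, the integral of $Rt^2$ over that set is at most $C\rho^{1/3}$. As $g^0$ is Lipschitz, $|U_R|\le C\rho^{4/3}$. This proves the claim.

In the same way, the contribution of $[T-\varepsilon,T]$ is $J_R'(Q_T)$ plus a term that is bounded by $C\rho^{5/3}$ and tends to $-\kappa(Z_T)$. The variable $e^{C\rho^{5/3}}$ has moments of all orders. Uniform integrability completes the proof. ■

### 5.2 Proof of Theorem 2.4 (i)

Consider two models with the same law of $(Y_0,\dots,Y_T)$, where $T=12d$. They have the same $\mathbb M_R$.

*Recovery of $f_0$.* By (5.1), both $R^{-1/3}J_R$ and $R^{-1/3}J_R'$ converge locally uniformly to
$$J(q):=\int_0^\infty e\cdot g^0\big(q+\tfrac16s^3\sigma e\big)\,s\,ds .$$
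Suppose that $J$ is larger for the first model than for the second at some point. Let $O$ be a small ball around that point, and take $\Psi=\mathbf 1_O(q_0)\mathbf 1_O(q_T)$. For large $R$, the expression on the left of (5.2) for the first model is at most $e^{-cR^{1/3}}$ times that for the second. This is impossible, because both limits are finite and positive. So the two functions $J$ agree.

Let $a(t)$ be the difference between the two values of $e\cdot g^0(q+t\sigma e)$. It is continuous, has compact support, and satisfies
$$\int_0^\infty a(t+s)\,s^{-1/3}\,ds=0\qquad(t\in\mathbb R).$$
The convolution of $s_+^{-1/3}$ and $s_+^{-2/3}$ is a positive constant on $(0,\infty)$. Hence $\int_t^\infty a=0$ for all $t$, and $a=0$. Since $e$ is arbitrary, the two models have the same $g^0$.

*Recovery of $f_1$.* Now $J_R$, $J'_R$, $\kappa$ and the $\gamma_i$ are common to both models. So is the right side of (5.2). Apply Proposition 3.1 (ii) to the block $[2n,4n]$, which contains no nonconstant factor $e^{\gamma_i}$. This determines a measure of the form
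$$\nu(dx)\,G_{2n}(x,dx')\,\mathsf u(x'),$$
where $\nu$ is a nonzero finite positive measure and
$$\mathsf u(x'):=\mathbb E^0\Big[e^{\sum_{t_i>4n}\gamma_i(Q_{t_i})+(\psi-\kappa)(Z_T)}\,\Big|\,Z_{4n}=x'\Big].$$
Therefore $\mathsf u$ is determined up to a constant factor.

The function $\mathsf u$ is obtained from $e^{\psi-\kappa}$ by applying finitely many kernels $G_t$ and multiplications by known positive functions. Each $G_t$ is injective on continuous functions of at most exponential growth. Indeed, $G_tf=0$ says that the Laplace transform of $f$ times a nondegenerate Gaussian density vanishes. Hence $\psi$ is determined up to an additive constant. Its derivative along $Be$ is $e\cdot g^1$, and $e$ is arbitrary. ■

### 5.3 Proof of Theorem 2.4 (ii)

In stationarity, $X_t=\int_{-\infty}^te^{(t-s)A}B\,(dW_s+g(X_s)\,ds)$. Thus $X$ differs from the stationary linear process $Z$ by a bounded amount, and
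$$\lim_{R\to\infty}\frac2{R^2}\log\mathbb E_g\exp\Big(R\sum_j\eta_jY_j\Big)=\operatorname{Var}\Big(\sum_j\eta_jHZ_{j\Delta}\Big).$$
So the data determine the covariances $r_j$ of the linear model for $j\le12$. For each model these satisfy a linear recurrence of order two. Two such sequences which agree at four consecutive indices agree everywhere, so all the $r_j$ are determined.

Let $\lambda_1,\lambda_2$ be the roots of $\lambda^2+\Gamma\lambda+K$. Then $r_0=\sigma^2/(2K\Gamma)$, and
$$\frac{r_j}{r_0}=\frac{\lambda_2e^{\lambda_1j\Delta}-\lambda_1e^{\lambda_2j\Delta}}{\lambda_2-\lambda_1}\quad(\lambda_1\ne\lambda_2),\qquad \frac{r_j}{r_0}=(1-\lambda_1j\Delta)e^{\lambda_1j\Delta}\quad(\lambda_1=\lambda_2).$$
A sequence of the second kind is never of the first kind, and it determines the real number $\lambda_1$.

In the first case, non-resonance means that $e^{\lambda_1\Delta}\ne e^{\lambda_2\Delta}$. The sequence then determines these two numbers and their nonzero weights. The product of the two numbers gives $\lambda_1+\lambda_2=-\Gamma\ne0$, and the ratio of the weights gives $\lambda_2/\lambda_1$. This linear fact is classical; see Pandit and Wu [18].

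In both cases $K$, $\Gamma$ and $\sigma^2$ are determined. Part (i) completes the proof. ■

## 6 The Bayesian Estimator and Theorem 2.5

Again $\Delta=1$. Put $r_N(\theta):=\ell_\theta/\ell_{\theta_0}$ and $D_N:=\int r_N\,d\pi$. Suppose that $\pi(U)>0$ and that $\|g_\theta-g_{\theta_0}\|_\infty\le\varepsilon$ on $U$. Then, with $\alpha$ as in Lemma 7.1 (ii),

$$\mathbb P_{\theta_0}\big(D_N<\delta\pi(U)\big)\le C\big(\delta e^{N\varepsilon^2}\big)^\alpha\qquad(\delta>0). \tag{6.1}$$

Indeed, the event $E$ on the left satisfies $\int_U\mathbb P_\theta(E)\,\pi(d\theta)\le\delta\pi(U)$. So $\mathbb P_\theta(E)\le\delta$ for some $\theta\in U$, and the lemma applies.

For a bounded function $\Phi$ of $12n+2$ consecutive observations, let $\bar\Phi_N$ be its average over all such blocks of $Y_0^N$. Lemma 7.1 (i) allows us to use two known results.

**(a).** For a stationary, irreducible, aperiodic and geometrically ergodic chain, a function with bounded differences $d_j$ deviates from its mean by more than $t$ with probability at most $2\exp(-ct^2/\sum d_j^2)$, where $c$ depends on the chain [1].

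**(b).** For a bounded stationary sequence with geometrically decreasing strong mixing coefficients, the centered average of $N$ terms has moment of even order $q$ at most $CN^{-q/2}$. The constant depends only on $q$, the bound and the mixing rate [21, Chapter 2].

### 6.1 Strong consistency

Let $U$ be an open neighborhood of $\theta_0$, and let $\theta'\notin U$. By Theorem 2.3, or Theorem 2.4 (i), some bounded $\Phi$ has different means under $\theta'$ and $\theta_0$. Consider the event that $\bar\Phi_N$ is closer to its mean under $\theta_0$. By (a), it holds eventually $\mathbb P_{\theta_0}$-a.s., and its $\mathbb P_{\theta'}$-probability is exponentially small. By Lemma 7.1 (ii), its probability remains exponentially small uniformly on a neighborhood of $\theta'$.

Cover the compact set $U^c$ by finitely many such neighborhoods, and let $\mathcal A_N$ be the intersection of the corresponding events. For some $c_1>0$,
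$$\mathbb E_{\theta_0}\Big[\mathbf 1_{\mathcal A_N}\int_{U^c}r_N\,d\pi\Big]\le Ce^{-c_1N}.$$
By the Borel–Cantelli lemma, $\int_{U^c}r_N\,d\pi\le e^{-c_1N/2}$ eventually, almost surely. Applying (6.1) with $\varepsilon^2=c_1/8$ and $\delta=e^{-c_1N/4}$ gives $D_N\ge ce^{-c_1N/4}$ eventually, almost surely. The posterior mass of $U^c$ therefore tends to zero, which proves Theorem 2.5 (i). ■

### 6.2 The identifiability inequality

By Lemma 7.1 (iii), the law of a block of observations is differentiable in $g$ for the total variation norm.

**Lemma 6.1** *Let $g,\dot g\in\mathcal S$. If the derivative at $g$, in the direction $\dot g$, of the law of $(Y_0,\dots,Y_{12n+1})$ vanishes, then $\dot g=0$.*

*Proof.* Dots denote derivatives in this direction. For complex $z$, let $m_R(z)$ be the right side of (4.4), with $g+z\dot g$ and $\mu_g+z\dot\mu$ in place of $g$ and $\mu_g$. The measure $|\dot\mu|$ has exponential moments of all orders, by Lemma 7.1 (iii). The estimates of Section 4.3 thus show that the functions $m_R$ are entire, locally bounded uniformly in $R$, and pointwise convergent. By Vitali's theorem, $m_R'(0)$ tends to the derivative of the right side of (3.5).

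Undoing the Cameron–Martin shift shows that $m'_R(0)$ is the integral of the function of the observations in (3.4) against the derivative of the path law. This function is integrable, since under the linear dynamics $M$ has a Gaussian law that does not depend on $Z_0$. By hypothesis, therefore, $m_R'(0)=0$. With the choice of $\Psi$ made in Section 3, we obtain $\dot\Lambda_0=\dot\Lambda_1=0$.

The first identity says that, almost everywhere,
$$\frac{d\dot\mu}{d\mu_g}(x_0)+\dot\varphi(x_0)+(\dot\psi+\dot\varphi)(x_1)+\dot\psi(x_3)=0 .$$
So $\dot\psi$ and $\dot\varphi$ are constant, hence zero by their limits at infinity, and $\dot\mu=0$. The second identity now gives $\dot P(x,\cdot)=0$ for almost every $x$. Thus the derivative of the law of $(X_0,\dots,X_{12n+1})$ vanishes.

Repeating the argument with $H=I$ gives $\dot\psi=0$ for every unit vector $e_1$. Differentiation along $Be_1$ yields $\dot g=0$. ■

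Under the hypotheses of Theorem 2.5 (ii), the derivative of $\theta\mapsto\mathcal L_\theta$ at $\theta_0$ is injective, by Lemma 6.1. So there are finitely many bounded functions whose vector of means has an injective derivative at $\theta_0$. By Theorem 2.3, continuity and compactness, finitely many more separate $\theta_0$ uniformly from the complement of any given neighborhood. Collecting and rescaling these functions, we obtain a bounded vector-valued $\Phi$ such that

$$|\mathbb E_\theta\Phi-\mathbb E_{\theta_0}\Phi|\ge2|\theta-\theta_0|,\qquad\theta\in\Theta. \tag{6.2}$$

This proves (2.2).

### 6.3 Conclusion: the rate of convergence

Fix an even $q>l+1$ and a number $a\ge1$. Let
$$\mathcal A_N:=\big\{|\bar\Phi_N-\mathbb E_{\theta_0}\Phi|\le a/\sqrt N\big\}.$$
The mixing rate is uniform in $\theta$. By (b) and (6.2), we have $\mathbb P_{\theta_0}(\mathcal A_N^c)\le Ca^{-q}$, and
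$$\mathbb P_\theta(\mathcal A_N)\le C\big(\sqrt N|\theta-\theta_0|\big)^{-q}\qquad\text{for }|\theta-\theta_0|>a/\sqrt N .$$
Integrating over $\theta$ gives
$$\mathbb E_{\theta_0}\Big[\mathbf 1_{\mathcal A_N}\int_{|\theta-\theta_0|>a/\sqrt N}|\theta-\theta_0|\,r_N(\theta)\,\pi(d\theta)\Big]\le CN^{-(l+1)/2}.$$
Applying (6.1) to the ball of radius $N^{-1/2}$ around $\theta_0$ shows that $N^{-l/2}/D_N$ is bounded in probability. Since $a$ is arbitrary, the posterior mean of $\sqrt N|\theta-\theta_0|$ is bounded in probability. This proves Theorem 2.5 (ii). ■

## 7 Appendix

### 7.1 Ergodicity and comparison of the laws

Here $\Delta=1$, $A$ is stable and $\Sigma>0$. Choose a norm $\|\cdot\|$ for which $F$ is a strict contraction, and put $w_\lambda(x):=e^{\lambda\|x\|}$ for $\lambda>0$.

**Lemma 7.1** *The following statements hold for continuous $g,g'$ bounded by a fixed number $b$, with constants that do not otherwise depend on $g,g'$.*

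**(i).** *There is a unique invariant probability $\mu_g$. It is equivalent to Lebesgue measure, and $\int e^{c|x|^2}d\mu_g\le C$. For every $\lambda>0$ there are $C_\lambda$ and $\varrho_\lambda<1$ such that*
$$|P_g^jf-\mu_g(f)|\le C_\lambda\varrho_\lambda^j\,w_\lambda\qquad\text{whenever }|f|\le w_\lambda .$$

**(ii).** *There is $\alpha>0$ such that, for all $N$ and all $E\in\sigma(X_t:0\le t\le N)$,*
$$\mathbb P_g(E)\le C\Big(e^{N\|g-g'\|_\infty^2}\,\mathbb P_{g'}(E)\Big)^\alpha .$$

**(iii).** *The map $g\mapsto\mu_g$ is Fréchet differentiable from the supremum norm to the total variation norm weighted by any $w_\lambda$. The stationary path law on a bounded interval is differentiable in total variation.*

*Proof.* Given $x,x'$, set $v_t:=-B^\top e^{(1-t)A^\top}\Sigma_1^{-1}F(x'-x)$ on $[0,1]$, and $v_t:=0$ afterwards. The solution of $\dot k=Ak+Bv$ with $k_0=x'-x$ vanishes for $t\ge1$.

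If $X$ solves (1.1) from $x$, then $X+k$ starts from $x'$. Its law has a Girsanov density with respect to the law of the $g'$-process started from $x'$. The integrand in this density is bounded by $2b+|v_t|$ on $[0,1]$, and by $\|g-g'\|_\infty$ afterwards. By the Cauchy–Schwarz inequality, for $E\in\sigma(X_t:1\le t\le N+1)$,

$$\mathbb P_g(E\mid X_0=x)^2\le e^{C+C|x-x'|^2+N\|g-g'\|_\infty^2}\ \mathbb P_{g'}(E\mid X_0=x'). \tag{7.1}$$

(i). The variable $X_t$ is the sum of $e^{tA}x$, a centered Gaussian vector with covariance at most $\Sigma$, and a uniformly bounded term. Hence $P_gw_\lambda\le\frac12w_\lambda+C$. By (7.1) with $N=0$ and $g'=g$, on each bounded set there is $\delta>0$ such that
$$\sup_E|P_g(x,E)-P_g(x',E)|\le1-\delta .$$
Harris' theorem [4, Section 18.4] says that this drift condition and this overlap condition on the level sets of $w_\lambda$ imply a unique invariant probability and the stated geometric bound. Its constants depend only on those in the two conditions.

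By uniqueness, $\mu_g$ is also invariant in continuous time. The Gaussian moment follows from the decomposition of $X_t$ by letting $t\to\infty$. By Girsanov's theorem each $P_g(x,\cdot)$ is equivalent to Lebesgue measure, and therefore so is $\mu_g$.

(ii). By stationarity we may shift $E$ by one unit of time. Take a fixed ball with $\mu_{g'}$-mass at least $1/2$. It contains a point $x'$ with $\mathbb P_{g'}(E\mid X_0=x')\le2\mathbb P_{g'}(E)$. Raise (7.1) to a power $\alpha\le1/2$, use $p\le p^{2\alpha}$ for $p\in[0,1]$, and integrate in $x$ against $\mu_g$. By (i), the integral is bounded if $\alpha$ is small.

(iii). On a bounded interval, the Girsanov density is differentiable in $g$ with values in $L^2$, uniformly in the starting point. Since $(G_1w_\lambda^2)^{1/2}\le Cw_\lambda$, the operator $P_g$ is differentiable on the space of functions bounded by a multiple of $w_\lambda$. The identity
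$$\mu_{g'}-\mu_g=\mu_{g'}(P_{g'}-P_g)\sum_{j\ge0}(P_g^j-\mu_g)$$
and (i) give first Lipschitz continuity and then differentiability of $\mu_g$. Combining this with the differentiability of the Girsanov density proves the last assertion. ■
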